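# Uniform Ergodic Theorems for Pairs of Dynamical Systems: Orbit Equivalence, Entropy and a Zero-Two Law

Claude

*Autonomous unpublished manuscript*

Let $T$ and $S$ be ergodic automorphisms of a standard non-atomic probability space, and let $D_n$ be the largest difference between their $n$-th time averages over all functions bounded by one. We prove that, for any $a_n\to\infty$, one can replace $S$ by an isomorphic copy with the same orbits as $T$ so that $D_n\le a_n/n$ with probability tending to one. This strengthens Dye's theorem, and we prove a version for free ergodic actions of every countably infinite amenable group. Stronger modes of convergence recover the classical invariants. A copy with $D_n\to0$ almost surely exists exactly when $T$ and $S$ are evenly Kakutani equivalent, and for automorphisms with the same orbits $\limsup D_n$ is either $0$ or $2$. The bound $ED_n=O((\log^*n)^{-\gamma})$ forces equal entropies when $\gamma>1$, but not when $\gamma=1$. As an application, every such $T$ has a factorization with any prescribed law through which the Vapnik-Chervonenkis entropy condition is necessary and sufficient for the uniform ergodic theorem, for all countable uniformly bounded classes.

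**1. Introduction.** Let $(\Omega,\mathcal A,\mu)$ be a standard non-atomic probability space. An *automorphism* is an invertible measure-preserving transformation of it. Given an ergodic automorphism $T$ and a class $\mathcal F$ of functions, a uniform ergodic theorem strengthens Birkhoff's theorem to:

$$(1.1)\qquad \sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(T^i\omega)-\int_\Omega f\,d\mu\Big|\longrightarrow0\quad\mu\text{-a.s.}$$

For independent samples, Vapnik and Chervonenkis [23] characterized this property by a random entropy condition. Peskir and Yukich [21] obtained (1.1) from a weighted form of that condition, for functions of an observable $\kappa$ (a *factorization*) such that $\{\kappa\circ T^i\}$ is absolutely regular. They asked what can be done under other forms of dependence. Nobel and Dembo [17] transferred uniform laws from independent to absolutely regular sequences. For general ergodic sequences the entropy characterization fails [16], although countable classes of finite VC dimension still satisfy (1.1), see [1].

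We ask how much of this theory depends on the dynamical system at all. To compare two systems on all bounded classes at once, replace the space average in (1.1) by the time average of a second ergodic automorphism $S$, and take the supremum over all measurable functions bounded by one:

$$(1.2)\qquad D_n(\omega)=\sup_{|f|\le1}\Big|\frac1n\sum_{i=0}^{n-1}f(T^i\omega)-\frac1n\sum_{i=0}^{n-1}f(S^i\omega)\Big|\ .$$

Write $W_n^T(\omega)=\{T^i\omega:0\le i<n\}$. Ergodic automorphisms of $\Omega$ are aperiodic, so $0\le D_n\le2$ and:

$$(1.3)\qquad nD_n(\omega)=\Delta_n(\omega):=\big|W_n^T(\omega)\,\triangle\,W_n^S(\omega)\big|\ .$$

We are free to replace $S$ by a *copy* $\Phi^{-1}S\Phi$, where $\Phi$ is an isomorphism of probability spaces. As we shall see, $D_n$ can tend to zero only if the two automorphisms have the same orbits. This much can always be arranged.

**Theorem 1.1** (**Dye** [7]) *For any two ergodic automorphisms $T$ and $S$, some copy of $S$ has the same orbits as $T$.*

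Dye's theorem says nothing about the order in which an orbit is visited. Our main results (Theorems 2.2, 3.1, 3.2 and 4.1) describe how closely the two orders can agree. For ergodic automorphisms $T$ and $S$ they read as follows, where $\log^*n$ is the number of times $\log_2$ must be applied to $n$ to reach a value at most $1$.

*(a) For every $a_n\to\infty$, some copy of $S$ satisfies $\mu\{D_n\le a_n/n\}\to1$.*

*(b) If some copy satisfies $ED_n=O((\log^*n)^{-\gamma})$ with $\gamma>1$, then $T$ and $S$ have the same Kolmogorov-Sinai entropy. This is false for $\gamma=1$.*

*(c) Some copy satisfies $D_n\to0$ a.s. if and only if $T$ and $S$ are evenly Kakutani equivalent. For every copy with the same orbits as $T$, either $D_n\to0$ a.s. or $\limsup D_n=2$ a.s.*

*(d) Some copy makes $nD_n$ bounded in probability if and only if $T$ and $S$ are isomorphic.*

By (a), one identification of the two probability spaces carries the uniform ergodic theorems of $S$ over countable bounded classes to $T$, along with the random entropy condition and the uniform central limit theorems. The systems may be as different as a rotation and a Bernoulli shift.

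Quantitative forms of Dye's theorem usually restrict the integer $c(\omega)$ defined by $T\omega=S^{c(\omega)}\omega$. If $c$ is integrable, then $T$ is isomorphic to $S$ or $S^{-1}$ by Belinskaya's theorem [2], and this is optimal [4]. If $c$ and its counterpart for $S$ have finite Shannon entropy, then the entropies agree [13]. Sharp positive results are known for special pairs, such as odometers [15]. Statement (a) restricts long orbit segments instead, and holds for all pairs.

The Kakutani criterion in (c) is close to that of del Junco and Rudolph [11], who use asymptotically linear orbit cocycles. The new part of (c) is the zero-two law, whose name we borrow from [19]. Statement (d) is Katznelson's argument for Belinskaya's theorem (see [4]), and is included to show that (a) is sharp.

On the probabilistic side, Burton and Denker [3] found a function obeying the central limit theorem in every aperiodic system. Volný [25] obtained invariance principles, and Kosloff and Volný [14] obtained stable functional limits. Each of these constructions produces a function for a given limit law, whereas the identification in (a) serves all bounded functions simultaneously.

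The proof of (a) rearranges the orbits of a joining until the joining becomes the graph of an isomorphism. This general strategy comes from restricted orbit equivalence [12,22]; see also [8]. A rearrangement disturbs $\Delta_n$ only for a bounded range of $n$. Our main device is to use many rearrangements with disjoint ranges, each on a small part of the space, so that no single $n$ is disturbed much. The growth condition and the sorting construction behind (b) have antecedents in Vershik's theory of decreasing sequences of partitions [24] and in Heicklen's work [9]. Null sets are discarded throughout.

**2. Dye's theorem with arbitrarily slow drift.**

We prove (a) for amenable groups, since this takes no extra work. For an action $T$ of a group $G$ and $F\subset G$, write $T_F\omega=\{T_g\omega:g\in F\}$. The unit of $G$ is $e$.

**Theorem 2.1.** *Let $T$ and $S$ be free ergodic measure-preserving actions of a countably infinite amenable group $G$ on standard probability spaces $(\Omega,\mu)$ and $(\Omega',\mu')$. Let $K_1\subset K_2\subset\dots$ be finite symmetric sets containing $e$ with union $G$, and let $F_1,F_2,\dots$ be arbitrary finite subsets of $G$. Then there is an isomorphism $\Phi:\Omega\to\Omega'$ such that the action $S'_g=\Phi^{-1}S_g\Phi$ has the same orbits as $T$, and:*

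$$(2.1)\qquad \mu\big\{\omega:\ T_g\omega\in S'_{K_ngK_n}\omega\ \text{ and }\ S'_g\omega\in T_{K_ngK_n}\omega\ \text{ for all } g\in F_n\big\}\longrightarrow1\ .$$

**Theorem 2.2.** *Let $T$ and $S$ be ergodic automorphisms, and let $a_n\to\infty$. Then some copy of $S$ has the same orbits as $T$ and satisfies:*

$$(2.2)\qquad \mu\Big\{\max_{m\le n}\Delta_m\le a_n\Big\}\longrightarrow1\ .$$

*A copy for which $\{\Delta_n\}$ is bounded in probability exists if and only if $T$ and $S$ are isomorphic.*

**Remarks.**

1. If $\{F_n\}$ is a two-sided Følner sequence, we may let $K_n$ grow so slowly that $|K_nF_nK_n\setminus F_n|=o(|F_n|)$. Then (2.1) shows that the difference between the averages of $T$ and $S'$ over $F_n$ tends to zero in probability, uniformly over $|f|\le1$.

2. Amenability is necessary. Every countable non-amenable group has two free ergodic actions which are not orbit equivalent [6,10].

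We use two standard facts about a free ergodic action of $G$.

(F1) Its orbit relation is an increasing union of measurable equivalence relations with finite classes [5,20]. We call these *finite subrelations*.

(F2) Any two sets of equal measure are related by a measurable bijection which moves each point within its orbit [7]. Every such bijection preserves the measure.

The bijections of this kind defined on the whole space form the *full group* of the action.

Enlarging the sets $F_n$, we assume that they contain $e$ and increase to $G$. Put $V_n=K_nF_nK_n$.

**Definition.** A *link* on a standard probability space $(\Lambda,\lambda)$ is a quadruple $(A,B,\alpha,\beta)$ with the following properties. First, $A$ and $B$ are free ergodic actions of $G$ on $\Lambda$ with the same orbits. Second, $\alpha:\Lambda\to\Omega$ and $\beta:\Lambda\to\Omega'$ are measure-preserving, with $\alpha A_g=T_g\alpha$ and $\beta B_g=S_g\beta$. Third, there is a finite symmetric set $L\ni e$, called a *bound*, such that:

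$$(2.3)\qquad A_gz\in B_{LgL}\,z\qquad\text{for all } g\in G,\ z\in\Lambda\ .$$

A point $z$ is *$n$-good* if $A_gz\in B_{K_ngK_n}z$ and $B_gz\in A_{K_ngK_n}z$ for all $g\in F_n$. We denote by $b_n$ the measure of the set of points which are not $n$-good.

Since $L$ is symmetric and the orbits coincide, (2.3) also holds with $A$ and $B$ interchanged. Hence the definition is symmetric in the two systems, and $b_n=0$ as soon as $K_n\supset L$.

In the next two lemmas we fix a link and abbreviate $A_gz$ to $gz$. We also fix finite partitions $\mathcal Q$ of $\Omega$ and $\mathcal P$ of $\Omega'$, and write $q(\omega)$ and $p(y)$ for the cells containing $\omega$ and $y$. The first lemma moves large pieces of orbits rigidly so that the cell of $\beta$ becomes nearly a function of $\alpha$.

**Lemma 2.3.** *Let $V\subset G$ be finite and let $\varepsilon>0$. There are a measurable map $w:\Omega\to\mathcal P$, a finite symmetric set $J\ni e$, and an element $h$ of the full group of $A$, such that the $h$-orbit of every $z$ lies in $Jz$, and such that outside a set of measure at most $\varepsilon$:*

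$$(2.4)\qquad h(gz)=g\,h(z)\ \ (g\in V),\qquad q\alpha(hz)=q\alpha(z),\qquad p\beta(hz)=w\alpha(z)\ .$$

**Proof.** Let $\eta>0$. By (F1), choose a finite subrelation for $T$ such that $T_V\omega$ lies in the class of $\omega$, except on a set of measure at most $\eta$. Select one point $\omega$ from each class, measurably. Its class is $T_\Sigma\omega$ for a unique finite set $\Sigma\ni e$. Split the selected points into countably many sets $C$ on which both $\Sigma$ and the word $(q(T_g\omega))_{g\in\Sigma}$ are constant. The sets $T_gC$, with $g\in\Sigma$, partition $\Omega$.

Fix $C$. As $\mu$ is non-atomic, we can define $w$ on $T_\Sigma C$ so that the word $(w(T_g\omega))_{g\in\Sigma}$ has the same distribution on $C$ as the word $(p\beta(gz))_{g\in\Sigma}$ has on $\alpha^{-1}C$. For each word $u$, the sets

$$\{z\in\alpha^{-1}C:(w\alpha(gz))_{g\in\Sigma}=u\}\quad\text{and}\quad\{z\in\alpha^{-1}C:(p\beta(gz))_{g\in\Sigma}=u\}$$

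then have equal measure. By (F2), map the first onto the second along orbits. Together these maps form a bijection $h_0$ of $\alpha^{-1}C$. Extend it by $h_0(gz)=g\,h_0(z)$ for $z\in\alpha^{-1}C$ and $g\in\Sigma$. Doing this for every $C$ gives an element $h_0$ of the full group. It satisfies the last two identities in (2.4) everywhere, and the first outside a set of measure at most $\eta$.

Next choose a finite subrelation for $A$ under which $z$ and $h_0z$ are equivalent outside a set of measure at most $\eta$. Call a class *small* if it lies in $Jz$ for each of its points $z$, and take $J$ so large that the small classes cover measure at least $1-\eta$. On each small class, restrict $h_0$ to the points whose image stays in the class, and extend this injection measurably to a permutation $h$ of the class. Let $h$ be the identity elsewhere. Then $\lambda\{h\ne h_0\}\le2\eta$, so (2.4) fails on a set of measure at most $\eta+2(|V|+1)\eta$. This is at most $\varepsilon$ for small $\eta$. □

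The second lemma achieves the same effect while keeping every $b_n$ under control.

**Lemma 2.4.** *For every $\varepsilon>0$ there are a link $(A,B',\alpha,\beta')$ and a measurable map $w:\Omega\to\mathcal P$ such that:*

*(i) $\lambda\{p\beta'\ne w\alpha\}\le\varepsilon$;*

*(ii) the laws of $(q\alpha,p\beta')$ and $(q\alpha,p\beta)$ differ by at most $\varepsilon$ on every set;*

*(iii) $b'_n\le b_n+\varepsilon$ for all $n\ge1$, where $b'_n$ refers to the new link.*

**Proof.** Let $L$ be a bound for the given link. Fix an integer $M\ge3/\varepsilon$ and put $n_0=1$. For $j=1,\dots,M$ in turn, apply Lemma 2.3 with $V=V_{n_{j-1}}$ and error $\varepsilon/3M$. This gives $w_j,J_j,h_j$, and we may assume that the sets $J_j$ increase. Put $L_j=LJ_j\cup J_jL$, and choose $n_j>n_{j-1}$ with $K_{n_j}\supset L_j$.

By (F1), choose a finite subrelation for $T$ such that $T_{J_MV_{n_M}}\omega$ lies in the class of $\omega$, except on a set $N$ of measure at most $\varepsilon/3$. Partition $\Omega$ into sets $\Omega_1,\dots,\Omega_M$ of measure $1/M$, each a union of classes, and put $\Lambda_j=\alpha^{-1}\Omega_j$.

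Let $h$ agree with $h_j$ on those $h_j$-orbits which are contained in $\Lambda_j$, and let $h$ be the identity elsewhere. Then $h$ belongs to the full group, and $hz=d(z)z$ with $d(z)\in J_j$ for $z\in\Lambda_j$. Define:

$$B'_g=h^{-1}B_gh,\qquad\beta'=\beta\circ h,\qquad w=w_j\ \text{ on }\Omega_j\ .$$

If $gz=B'_cz$, then $B_c(hz)=h(gz)=\big(d(gz)\,g\,d(z)^{-1}\big)(hz)$. By (2.3) and freeness we obtain:

$$(2.5)\qquad gz=B'_cz\quad\Longrightarrow\quad c\in L\,d(gz)\,g\,d(z)^{-1}L\ .$$

Thus $(A,B',\alpha,\beta')$ is a link with bound $L_M$.

Call $z$ *regular* if $\alpha(z)\notin N$ and $z$ lies in none of the $M$ exceptional sets from Lemma 2.3. The other points have measure at most $2\varepsilon/3$. If $z\in\Lambda_j$ is regular, then $J_MV_{n_M}z\subset\Lambda_j$, and therefore $h=h_j$ on $V_{n_M}z$. In particular:

$$p\beta'(z)=w\alpha(z),\qquad(q\alpha(z),p\beta'(z))=(q\alpha(hz),p\beta(hz))\ .$$

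Since $h$ preserves $\lambda$, this proves (i) and (ii).

For $n\ge n_M$ we have $b'_n=0$. Let $n<n_M$, let $z\in\Lambda_j$ be regular, and consider two cases.

Suppose that $n\ge n_j$, and let $g\in F_n$. Both $z$ and $gz$ lie in $\Lambda_j$, so (2.5) gives $gz\in B'_{L_jgL_j}z$. Also $B'_gz=g'z$ for some $g'\in L_MgL_M\subset V_{n_M}$. Hence $g'z\in\Lambda_j$, and (2.5) gives $g\in L_jg'L_j$, that is, $g'\in L_jgL_j$. As $L_j\subset K_n$, the point $z$ is $n$-good for the new link.

Suppose that $n\le n_{j-1}$. Then $h(gz)=g\,h(z)$ for all $g\in V_n$. For such $g$, the identity $g(hz)=B_c(hz)$ is equivalent to $gz=B'_cz$. So $z$ is $n$-good for the new link whenever $hz$ is $n$-good for the old one. The latter fails on a set of measure $b_n$.

For a given $n$, at most one $j$ satisfies $n_{j-1}<n<n_j$. Consequently $b'_n\le b_n+2\varepsilon/3+1/M$, which proves (iii). □

**Proof of Theorem 2.1:** Embedding both systems in the shift on $[0,1]^G$, we may assume that $\Omega$ and $\Omega'$ are compact metric spaces on which $G$ acts by homeomorphisms.

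**Step 1.** We construct $\Phi$. Let $\lambda$ be an ergodic joining on $\Lambda=\Omega\times\Omega'$; almost every ergodic component of $\mu\otimes\mu'$ is one. Taking both $A$ and $B$ to be the diagonal action, and $\alpha,\beta$ to be the projections, gives a link.

Starting from it, define links $(A^k,B^k,\alpha_k,\beta_k)$ for $k\ge1$ as follows. For odd $k$ apply Lemma 2.4 with $\varepsilon=2^{-k}$, obtaining $w_k:\Omega\to\mathcal P_k$. For even $k$ apply it with the two systems interchanged, obtaining $w_k:\Omega'\to\mathcal Q_k$. The partitions $\mathcal Q_k,\mathcal P_k$ used at stage $k$ have cells of diameter at most $1/k$, refine the earlier partitions, and make all earlier maps $w_i$ measurable.

Let $\gamma_j$ be the law of $(\alpha_j,\beta_j)$. For odd $k$ put $H_k=\{(\omega,y):y\notin w_k(\omega)\}$. This set is a union of cells of $\mathcal Q_j\times\mathcal P_j$ for every $j>k$. By (i) and (ii):

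$$(2.6)\qquad\gamma_j(H_k)\le2^{1-k}\qquad\text{for all } j\ge k\ .$$

Let $\gamma$ be the weak limit of a subsequence of $\{\gamma_j\}$. All these measures have marginals $\mu$ and $\mu'$. Approximating indicators by continuous functions in $L^1$ therefore shows that the subsequence converges on every measurable rectangle. Hence $\gamma(H_k)\le2^{1-k}$.

By the Borel-Cantelli lemma, $\gamma$-almost every $(\omega,y)$ satisfies $y\in w_k(\omega)$ for all large odd $k$. The diameters tend to zero, so $y=\Phi(\omega)$ for a measurable map $\Phi$. The even stages show in the same way that $\omega$ is a measurable function of $y$. Thus $\Phi$ is an isomorphism.

Moreover, $\mu\{\Phi(\omega)\notin w_k(\omega)\}\le2^{1-k}$ for odd $k$. Together with (2.6), and by symmetry, this gives:

$$(2.7)\qquad\operatorname{dist}(\beta_j,\Phi\alpha_j)\to0\quad\text{and}\quad\operatorname{dist}(\alpha_j,\Phi^{-1}\beta_j)\to0\quad\text{in probability.}$$

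**Step 2.** We verify (2.1). Let $b_n^j$ refer to the $j$-th link, and put $\bar b_n=\limsup_jb_n^j$. By (iii), $\bar b_n\le b_n^k+2^{-k}$ for every $k$. For fixed $k$ we have $b_n^k=0$ when $n$ is large. Hence $\bar b_n\to0$.

Fix $n$. Each $A^j_g$ preserves $\lambda$, and $\alpha_jA^j_g=T_g\alpha_j$. So by (2.7) the vector $(\beta_j(A^j_gz))_{g\in F_n}$ converges in law to $(\Phi(T_g\omega))_{g\in F_n}$. When $z$ is $n$-good for the $j$-th link, the former vector lies in the closed set:

$$\big\{(y_g)_{g\in F_n}:\ y_g\in S_{K_ngK_n}y_e\ \text{ for all } g\in F_n\big\}\ .$$

By the portmanteau theorem, the first requirement in (2.1) holds for all $g\in F_n$ with probability at least $1-\bar b_n$. By symmetry, so does the second. This proves (2.1). Since every $g$ belongs to $F_n$ for large $n$, it also proves that the orbits coincide. □

**Lemma 2.5.** *If $T$ and $S$ are ergodic automorphisms and $D_n\to0$ in probability along a subsequence, then they have the same orbits.*

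**Proof.** We have $|W_n^S(\omega)\triangle W_n^S(T\omega)|\le\Delta_n(\omega)+2+\Delta_n(T\omega)$. Along the subsequence this is less than $2n$ with probability tending to one. In that event the two sets meet, so $T\omega$ lies in the $S$-orbit of $\omega$. Now interchange $T$ and $S$. □

**Proof of Theorem 2.2:** Choose non-negative integers $r_n\uparrow\infty$ with $8r_n\le a_n$ for large $n$. Apply Theorem 2.1 to $G=\mathbf Z$ with $K_n=[-r_n,r_n]$ and $F_n=[-n,n]$, and denote the resulting copy again by $S$. On the event in (2.1), each $T^i\omega$ with $0\le i\le n$ equals some $S^j\omega$ with $|j-i|\le2r_n$. For $m\le n$, at most $4r_n$ points of $W_m^T(\omega)$ therefore lie outside $W_m^S(\omega)$. The two sets have equal size, so $\Delta_m\le8r_n$. This proves (2.2).

Now suppose that $\{\Delta_n\}$ is bounded in probability. The orbits coincide by Lemma 2.5. The forward half-orbits satisfy $|W_\infty^T\triangle W_\infty^S|\le\liminf\Delta_n<\infty$ a.s. For $y$ in the orbit of $\omega$, consider the integer:

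$$I(\omega,y)=|W_\infty^T(\omega)\setminus W_\infty^S(y)|-|W_\infty^S(y)\setminus W_\infty^T(\omega)|\ .$$

It satisfies $I(\omega,Sy)=I(\omega,y)+1$ and $I(T\omega,y)=I(\omega,y)-1$. So there is a unique point $\Psi(\omega)$ with $I(\omega,\Psi(\omega))=0$, and $\Psi T=S\Psi$. The map $\Psi$ permutes each orbit, hence preserves $\mu$. Thus $T$ and $S$ are isomorphic. The converse is trivial. □

**3. Almost sure convergence and a zero-two law.**

For a countable bounded class, convergence in probability in (1.1) implies almost sure convergence, by the subadditive ergodic theorem; compare [21, Lemma 2.3]. We now show that the corresponding implication for $D_n$ can fail, and that it fails as badly as possible whenever it does.

Write $T_C$ for the first return map to a set $C$. Two ergodic automorphisms are *evenly Kakutani equivalent* if $T_C$ and $S_{C'}$ are isomorphic for some sets $C,C'$ of equal positive measure; see [11,18].

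**Theorem 3.1.** *Let $T$ and $S$ be ergodic automorphisms with the same orbits. Then either $D_n\to0$ a.s., or $\limsup D_n=2$ a.s. The first case occurs if and only if $T_C=S_C$ for some set $C$ of positive measure.*

**Theorem 3.2.** *Let $T$ and $S$ be ergodic automorphisms. Some copy of $S$ satisfies $D_n\to0$ a.s. if and only if $T$ and $S$ are evenly Kakutani equivalent.*

**Proof of Theorem 3.1:** Put $O_n=|W_n^T\cap W_n^S|$, so that $D_n=2(1-O_n/n)$. For $x,y$ in one orbit, define integers $t(x,y)$ and $s(x,y)$ by $y=T^{t(x,y)}x=S^{s(x,y)}x$. The difference $O_n(x)-O_n(y)$ is bounded in $n$. Hence $\rho=\liminf O_n/n$ is invariant, and so is a.s. constant.

**Step 1.** We show that $\rho>0$ implies $\rho=1$. Fix $0<\delta<\rho$ and $0<\eta<\delta/9$. Choose $N\ge4/\delta$ so large that the set

$$A=\{x:\ O_n(x)\ge\delta n\ \text{ for all } n\ge N\}$$

satisfies $\mu(A^c)<\eta$.

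For $x\in A$, let $n(x)$ be the least $n\ge N$ such that $W_n^T(x)\cap W_n^S(x)$ contains a point of $A$ other than $x$, and let $\varphi(x)$ be the first such point in the $T$-order. The number $n(x)$ exists by the ergodic theorem, because $\eta<\delta$. Call $x$ *long* if $n(x)>N$. In that case minimality shows that each of $W^T_{n(x)}(x)$ and $W^S_{n(x)}(x)$ contains at least

$$(3.1)\qquad\delta(n(x)-1)-1\ \ge\ \delta\,n(x)/2$$

points of $A^c$.

Let $U$ be the set of points lying in some finite $T$-interval or $S$-interval in which $A^c$ has proportion at least $\delta/2$. The maximal ergodic inequality, applied to $T,T^{-1},S,S^{-1}$, gives $\mu(U)\le8\eta/\delta$. Choose $R$ so large that the set

$$U'=\{y:\ |s(y,T^iy)|>R\ \text{ or }\ |t(y,S^iy)|>R\ \text{ for some } |i|\le N\}$$

has measure less than $\eta$. Then $\theta:=\mu(U\cup U')\le9\eta/\delta<1$.

Fix a typical $x\in A$, and put $x_k=\varphi^k(x)$, $t_k=t(x,x_k)$ and $s_k=s(x,x_k)$. Both sequences of integers increase strictly. If $x_k$ is long, then (3.1) gives:

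$$(3.2)\qquad T^ix\in U\ \ (t_k\le i<t_{k+1}),\qquad S^ix\in U\ \ (s_k\le i<s_{k+1})\ .$$

Otherwise both $t_{k+1}-t_k$ and $s_{k+1}-s_k$ are less than $N$. Visits to $U^c$ have a positive limiting frequency under both automorphisms, so it follows that:

$$(3.3)\qquad t_{k+1}/t_k\to1,\qquad s_{k+1}/s_k\to1\ .$$

Let $y=T^ix\notin U\cup U'$ with $0\le i<t_k$, and take $j<k$ with $t_j\le i<t_{j+1}$. By (3.2), $x_j$ is not long. Hence $|t(y,x_j)|\le N$, and so $|s(y,x_j)|\le R$. Thus $-R\le s(x,y)<s_k+R$, and all but $2R$ of these points $y$ belong to $W^S_{s_k}(x)$. The same argument applies with $T$ and $S$ interchanged. By the ergodic theorem:

$$(3.4)\qquad\big|W^T_{t_k}(x)\cap W^S_{s_k}(x)\big|\ \ge\ (1-\theta-o(1))\max(t_k,s_k)\ .$$

Given $n$, take the largest $k$ with $\max(t_k,s_k)\le n$. Then $O_n(x)$ is at least the left side of (3.4), and $\max(t_k,s_k)/n\to1$ by (3.3). Therefore $\rho\ge1-9\eta/\delta$. Letting $\eta\to0$ gives $\rho=1$, which proves the dichotomy.

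**Step 2.** Suppose that $T_C=S_C$. Starting at a point of $C$, the two automorphisms visit the same points of $C$ in the same order, each with frequency $\mu(C)$. Hence $\rho\ge\mu(C)>0$, and $D_n\to0$ a.s. by Step 1.

Conversely, suppose that $D_n\to0$ a.s. Choose $N$ and a set $C$ of positive measure on which $D_n\le1/4$ for all $n\ge N$. Shrinking $C$, we may assume that its return times under $T$ are at least $N$. Let $x$ and $y=T^kx$ belong to $C$, with $k>0$. Since $W_k^T(y)=W_{2k}^T(x)\setminus W_k^T(x)$, we have:

$$\big|W_k^S(y)\,\triangle\,\big(W_{2k}^S(x)\setminus W_k^S(x)\big)\big|\le\Delta_k(y)+\Delta_{2k}(x)+\Delta_k(x)\le k\ .$$

If $s(x,y)\le0$, the two sets on the left would be disjoint and the left side would equal $2k$. So $s(x,y)>0$. The two orders therefore agree on $C$, and $T_C=S_C$. □

**Proof of Theorem 3.2:** Necessity follows from Lemma 2.5 and Theorem 3.1.

For sufficiency, let $\Phi_0:C\to C'$ be an isomorphism of $T_C$ with $S_{C'}$, where $\mu(C)=\mu(C')>0$. Partition $\Omega\setminus C$ into finitely many sets $C_i$ of measure at most $\mu(C)$, and partition $\Omega\setminus C'$ into sets $C_i'$ of the same measures. By (F2) there are injections $u_i:C_i\to C$ along $T$-orbits and bijections $v_i:\Phi_0u_i(C_i)\to C_i'$ along $S$-orbits. Put $\Phi=\Phi_0$ on $C$ and $\Phi=v_i\Phi_0u_i$ on $C_i$. The copy $\Phi^{-1}S\Phi$ has the same orbits as $T$ and induces $T_C$ on $C$. Now apply Theorem 3.1. □

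**4. Convergence in mean and Kolmogorov-Sinai entropy.**

Since $D_n\le2$, Theorem 2.2 provides a copy with $ED_n\to0$. We next find the power of $\log^*n$ at which this convergence begins to preserve the entropy $h$.

**Theorem 4.1.** *(i) If ergodic automorphisms $T$ and $S$ satisfy $ED_n=O((\log^*n)^{-\gamma})$ for some $\gamma>1$, then $h(T)=h(S)$.*

*(ii) For every ergodic automorphism $S$ there is an ergodic automorphism $T$ with the same orbits such that $h(T)=0$ and $ED_n=O(1/\log^*n)$.*

Part (i) rests on a comparison between two scales. For finite partitions $P$ and $Q$ of $\Omega$, put:

$$P^{(n)}=\bigvee_{i=0}^{n-1}S^{-i}P,\qquad Q^{(n)}=\bigvee_{i=0}^{n-1}T^{-i}Q,\qquad u(n)=\frac1nH\big(P^{(n)}\,\big|\,Q^{(n)}\big)\ .$$

**Lemma 4.2.** *For $N\ge2n$ we have:*

$$(4.1)\qquad u(N)\le u(n)+\frac{\log(N+1)}n+\Big(\frac{ED_N}2+\frac{3n}N\Big)\log|P|\ .$$

**Proof.** For $0\le i<N$, put $c_i(\omega)=j$ if $S^i\omega=T^j\omega$ with $0\le j\le N-n$, and put $c_i(\omega)=*$ if there is no such $j$. By (1.3), $\sum_i\mu\{c_i=*\}\le N\,ED_N/2+n$. Hence some residue class modulo $n$ meets $[0,N-n]$ in a set $I$ with:

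$$n\sum_{i\in I}\mu\{c_i=*\}\le N\,ED_N/2+n\ .$$

We have $|I|\le N/n$, and the intervals $[i,i+n)$ with $i\in I$ cover all but at most $2n$ points of $[0,N)$. Therefore:

$$Nu(N)\le2n\log|P|+\sum_{i\in I}\Big(H(c_i)+H\big(S^{-i}P^{(n)}\,\big|\,Q^{(N)}\vee c_i\big)\Big)\ .$$

Here $H(c_i)\le\log(N+1)$. Each cell of $Q^{(N)}\vee c_i$ on which $c_i\ne*$ lies within a single cell of $S^{-i}Q^{(n)}$. These cells therefore contribute at most $H(S^{-i}P^{(n)}\,|\,S^{-i}Q^{(n)})=nu(n)$ to the conditional entropy. The other cells contribute at most $\mu\{c_i=*\}\,n\log|P|$. Summing gives (4.1). □

**Proof of Theorem 4.1(i):** Take $n_0$ large and put $n_{k+1}=\lceil2^{\sqrt{n_k}}\rceil$. Then $n_{k+2}\ge2^{n_k}$, so $\log^*n_k\ge k/2$. Consequently the three series $\sum ED_{n_k}$, $\sum n_k^{-1}\log(n_{k+1}+1)$ and $\sum n_k/n_{k+1}$ converge.

Fix $P$ and $k$, and choose $Q=P^{(n_k)}$. Then $u(n_k)=0$. Iterating (4.1) gives $u(n_l)\le\varepsilon_k$ for all $l\ge k$, where $\varepsilon_k$ is the tail of a convergent series which does not depend on $Q$. Letting $l\to\infty$ yields:

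$$h(S,P)\le h(T,Q)+\varepsilon_k\le h(T)+\varepsilon_k\ .$$

Let $k\to\infty$ and take the supremum over $P$. This gives $h(S)\le h(T)$, and the reverse inequality follows by symmetry. □

**Proof of Theorem 4.1(ii):** We reorder the orbits of $S$ by sorting a small proportion of blocks at each scale.

**Step 1.** We construct $T$. Put $m_1=4$ and $m_{k+1}=2^{2^{m_k}}$, so that $\log^*m_k=2k$. For each $k$, cut the orbits measurably into $S$-intervals with lengths in $[m_k,3m_k]$, called *$k$-blocks*, so that each $(k+1)$-block is a union of $k$-blocks. To do so, subdivide the return intervals of a sufficiently sparse set into intervals of length $2m_k$ or $2m_k+1$. For $k>1$, then move each cut back to the nearest cut of level $k-1$. The cuts of level $k$ have measure at most $1/m_k$, so any two points of an orbit lie in a common block.

Put $k_1=2$ and $k_{i+1}=k_i^2$, and call $[k_i,k_{i+1})$ the $i$-th *epoch*. For each $k$ in an epoch, partition $\Omega$ into $k$ sets of equal measure, each a union of $k$-blocks. Among these choose a set $U_k$ which covers at least a proportion $1/k$ of the part left uncovered by the earlier sets of that epoch. Call the $k$-blocks in $U_k$ *active*. Then $\mu(U_k)=1/k$, and the active blocks of the $i$-th epoch miss a set of measure at most:

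$$(4.2)\qquad\prod_{k_i\le k<k_{i+1}}(1-1/k)\le1/k_i\ .$$

Let $P_1,P_2,\dots$ be increasing finite partitions which generate $\mathcal A$, with $|P_k|\le k$. We define a new order on each block by induction. The $1$-blocks keep the $S$-order. Within a $(k+1)$-block, the $k$-blocks keep their new internal orders and are placed one after another. If the $(k+1)$-block is inactive, they are placed in the $S$-order. If it is active, they are sorted by their $P_k$-words, read in the new order. Here we use a fixed ordering of words and break ties by the $S$-order.

These orders are consistent, and each block is an interval for them. The points which are first or last in their $k$-block have measure at most $2/m_k$. So almost every orbit is now ordered like $\mathbf Z$. Let $T$ be the successor map. It has the same orbits as $S$, and is therefore an ergodic automorphism.

**Step 2.** We show that $h(T)=0$. A $k$-block has at most $J_k=(k+1)^{3m_k}$ possible $P_k$-words. The $P_k$-word of an active $(k+1)$-block is determined by the multiplicities of the words of its $k$-blocks. The number of possibilities is thus at most:

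$$(4.3)\qquad(3m_{k+1}+1)^{J_k}=\exp(o(m_{k+1}))\ .$$

Fix $j$ and $\eta>0$, and take $i$ large. The maximal active blocks of the $i$-th epoch are disjoint $T$-intervals of bounded length, each of length at least $m_{k_i}$. The length $\ell$ of such a block determines its level. By (4.3), the block has at most $e^{\eta\ell}$ possible $P_j$-words.

To describe the $P_j$-word of a long typical $T$-interval, it suffices to give the first and last positions of the complete blocks in it, their words, and the letters outside them. By the ergodic theorem and (4.2), counting these descriptions gives:

$$h(T,P_j)\le2H_0(1/m_{k_i})+\eta+k_i^{-1}\log j\ ,$$

where $H_0(x)=-x\log x-(1-x)\log(1-x)$. Let $i\to\infty$ and then $\eta\to0$. We obtain $h(T,P_j)=0$ for all $j$, so $h(T)=0$.

**Step 3.** We estimate $D_n$. Let $m_k\le n<m_{k+1}$ with $k\ge2$, and put $y=S^nx$. Outside a set of measure at most $m_{k+1}/m_{k+2}+6/k$, the points $x$ and $y$ lie in one $(k+2)$-block, and all their blocks of levels $k$, $k+1$ and $k+2$ are inactive. Assume that this is so.

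Let $v$ be a point of that $(k+2)$-block outside the $(k-1)$-block of $x$. The smallest block containing $v$ and $x$ is inactive, so $v$ and $x$ compare in the same way in both orders. The same holds with $y$ in place of $x$. In particular $y=T^{n'}x$ for some $n'>0$, since $n>3m_{k-1}$.

It follows that $W^T_{n'}(x)$ and $W^S_n(x)$ differ only within the $(k-1)$-blocks of $x$ and $y$. These contain at most $6m_{k-1}$ points. Hence $|n'-n|\le6m_{k-1}$, and:

$$\Delta_n(x)\le12m_{k-1}\le12\log_2\log_2n\ .$$

The exceptional set has measure $O(1/k)$, and $\log^*n\le2k+2$. Thus $ED_n=O(1/\log^*n)$. □

**Example 4.3.** Let $T$ be an irrational rotation and $S$ a non-trivial Bernoulli shift. By Theorem 2.2, some copy of $S$ satisfies $D_n\le(\log\log n)/n$ with probability tending to one. The entropies differ, so by Abramov's formula the systems are not evenly Kakutani equivalent. For the same copy, Theorems 3.1 and 4.1 therefore give $\limsup D_n=2$ a.s. and $\limsup\,(\log^*n)^\gamma ED_n=\infty$ for every $\gamma>1$.

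**5. Uniform ergodic theorems under the VC entropy condition without mixing.**

We return to the setting of [21]. Let $\mathbf X$ be a standard Borel space, and let $\mathcal F$ be a countable class of measurable functions from $\mathbf X$ to $[-1,1]$. For a sequence $X=\{X_i\}$ in $\mathbf X$, consider the vectors $(f(X_0),\dots,f(X_{n-1}))$ with $f\in\mathcal F$. Let $N_n^X(\varepsilon,\mathcal F)$ be their covering number by open sup-norm balls of radius $\varepsilon$ in $\mathbf R^n$.

**Theorem 5.1.** *Let $T$ be an ergodic automorphism, let $\{Y_i\}$ be a stationary ergodic sequence in $\mathbf X$, and let $a_n\to\infty$. There are a version of $\{Y_i\}$ on $\Omega$ and events $\Omega_n$ with $\mu(\Omega_n)\to1$ which have the following property. Put $\kappa=Y_0$ and $X_i=\kappa\circ T^i$. Then on $\Omega_n$, for every class $\mathcal F$ as above and every $\varepsilon>0$:*

$$(5.1)\qquad\max_{m\le n}\ \sup_{f\in\mathcal F}\Big|\sum_{i=0}^{m-1}f(X_i)-\sum_{i=0}^{m-1}f(Y_i)\Big|\le a_n\ ,$$

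$$(5.2)\qquad\big|\log N_n^X(\varepsilon,\mathcal F)-\log N_n^Y(\varepsilon,\mathcal F)\big|\le a_n\log(1+1/\varepsilon)\ .$$

**Proof.** The product of the two-sided shift of $\{Y_i\}$ with a Bernoulli shift is ergodic and non-atomic. Let $S$ be the copy of this system provided by Theorem 2.2, and let $\Omega_n$ be the event in (2.2). Then $Y_i=\kappa\circ S^i$, and (5.1) follows from (1.2) and (1.3).

On $\Omega_n$, the two samples of size $n$ agree up to order after at most $a_n$ terms are deleted from each. Deleting a coordinate does not increase the covering number. Restoring it multiplies the covering number by at most $\lfloor1/\varepsilon\rfloor+1$. This gives (5.2). □

**Theorem 5.2.** *Let $T$ be an ergodic automorphism and $\pi$ a probability measure on $\mathbf X$. There is a factorization $\kappa$ with law $\pi$ such that, with $X_i=\kappa\circ T^i$, the following are equivalent for every countable uniformly bounded class $\mathcal F$:*

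*(i) $\sup_{f\in\mathcal F}\big|n^{-1}\sum_{i<n}f(X_i)-\int f\,d\pi\big|\to0$ a.s.;*

*(ii) $n^{-1}E\log N_n^X(\varepsilon,\mathcal F)\to0$ for all $\varepsilon>0$;*

*(iii) $\mathcal F$ satisfies the uniform law of large numbers for independent samples from $\pi$.*

*Moreover, such a class is $\pi$-Donsker if and only if $n^{-1/2}\sum_{i<n}\big(f(X_i)-\int f\,d\pi\big)$ converges in law in $\ell^\infty(\mathcal F)$ to a tight $\pi$-Brownian bridge.*

**Proof.** We may assume that $\mathcal F$ is bounded by one. Apply Theorem 5.1 to an independent sequence $\{Y_i\}$ with law $\pi$, taking $a_n=n^{1/4}$.

By (5.1), the convergence in (i) holds in probability for $X$ exactly when it does for $Y$. By the subadditive ergodic theorem, both suprema have almost sure limits. So (i) is equivalent to (iii).

The variables $n^{-1}\log N_n$ are bounded by $\log(1+1/\varepsilon)$. Hence (5.2) shows that (ii) is equivalent to the same condition for $Y$. The latter is equivalent to (iii) by the theorem of Vapnik and Chervonenkis [23].

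Finally, by (5.1) the two normalized empirical processes are within $n^{-1/4}$ of each other in $\ell^\infty(\mathcal F)$ with probability tending to one. This proves the last assertion. □

**Remarks.**

1. If $\pi$ is non-atomic and $h(T)<\infty$, no factorization with law $\pi$ is absolutely regular. In this case Theorem 5.2 cannot be obtained from [17] or [21].

To see this, suppose that such a factorization exists. For some $w$, the conditional law of $X_0$ given $X_{-w},X_{-2w},\dots$ has mean total variation distance at most $1/2$ from $\pi$. Partition $\mathbf X$ into $r\ge4$ cells of equal measure, and let $\rho_1,\dots,\rho_r$ be their conditional probabilities. Then $E\sum_j\min(\rho_j,1/r)\ge1/2$. Also $-\rho_j\log\rho_j\ge\min(\rho_j,1/r)\log r$ whenever $\rho_j\le1/2$, which excludes at most one index. Hence $w\,h(T)=h(T^w)\ge(1/2-1/r)\log r$ for every $r$, a contradiction.

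2. The factorization in Theorem 5.2 is specially constructed, and the theorem makes no assertion about an observable given in advance. We have also not treated non-invertible transformations or the semi-flows considered in [21].
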